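# Parameterized Group Equivariant CNNs Contain Unconstrained Lattice CNNs of Nearly the Same Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized group equivariant CNN (PG-CNN) ties its weights across $m$ rotations, although only $\gcd(m,4)$ of them preserve the pixel grid. We ask which functions the remaining ties exclude, or at least make expensive. For standard harmonic and Fourier bases, we show that a ReLU PG-CNN reproduces exactly any network whose weights are tied only across the grid rotations. When $m$ is odd, this is an ordinary CNN. As the width grows, the parameter count increases by a factor $1+o(1)$ for harmonic bases and $1+K^{-2}+o(1)$ for the $K\times K$ Fourier basis. For harmonic bases, the squared weight norm increases by only a logarithmic amount per layer. Consequently, no generalization bound that is uniform over the architecture can credit the finer rotations with more than their reduction of the parameter count. We also determine the expressive power on generic images for any connected basis that contains the $1\times1$ filter. The only constraint that survives is a crystallographic one.

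## 1 Introduction

Group equivariant CNNs share each filter among its rotated copies. For quarter turns, this makes the network exactly equivariant (Cohen & Welling, 2016). For finer rotations, the filter is expanded in continuous basis functions, rotated, and then sampled on the grid (Weiler et al., 2018; Xie et al., 2022). The resulting PG-CNNs are equivariant only up to a discretization error.

Anonymous (2027) bounds the generalization error of PG-CNNs with rotation group $G$. For practically adopted architectures, the bound is governed by $\sum_l N_lC_lC_{l-1}/|G|$, where $N_l$ counts basis functions and $C_l$ counts channels. At fixed width, a larger group therefore gives a better bound. But this quantity is the number of coefficients, and it can also be reduced by narrowing a network that does not use the finer rotations at all. This suggests a question:

*At equal parameter count, which functions does rotate-then-sample weight sharing rule out, beyond those ruled out by the symmetry of the grid?*

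One might expect a PG-CNN to be confined to nearly equivariant functions, or to waste most of its parameters when it computes anything else. Neither is true. Let $H$ be the subgroup of $G$ that preserves the grid. Our contributions are the following.

- **Simulation at nearly equal size.** A PG-CNN that can tell which of its orientation channels are aligned with the grid can reproduce every $H$-network, with nearly the same parameter count and, for steerable bases, nearly the same weight norm (Theorem 4.2). Three layers detect this alignment on every image for standard harmonic and Fourier bases. Removing high angular frequencies does not prevent detection (Theorem 4.3). If $G$ is large enough, one filter per layer suffices for the simulation (Theorem 4.5).
- **Expressive power for arbitrary bases.** For any connected basis containing the $1\times1$ filter, PG-CNNs are universal on generic images for the maps equivariant under an explicit crystallographic group. Its point group has order at most 12, however large $G$ is (Theorem 4.6).

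Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 draws the consequence for generalization. The proofs are in the appendices.

## 2 Related work

**Discretized equivariant networks.** It is well known that sampling destroys exact equivariance outside the symmetries of the grid (Weiler & Cesa, 2019; Diaconu & Worrall, 2019). Xie et al. (2022) and Fu et al. (2023) bound the resulting error for smooth images. Their constants grow with the weights, so these bounds do not determine the function class. Edixhoven et al. (2023) show that group CNNs can learn to break equivariance through subsampling. Our constructions use neither subsampling nor image boundaries.

**Expressive power of equivariant networks.** Yarotsky (2018) and Petersen & Voigtlaender (2020) study approximation when the target has the symmetry for which the network was designed. A $G$-network can always be rewritten as a network for a subgroup (Maile et al., 2022), and we prove a converse. The closest result is that of Goel et al. (2026). They supply a symmetry-breaking input to an equivariant model and approximate subgroup-equivariant networks. Here no such input is supplied, the simulation is exact, and its size is controlled including the leading constant.

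We borrow three ideas. Reading a dense matrix off a long convolution is used by Zhou (2020), who selects the outputs by downsampling. Distinct input values serve as identifiers in the theory of graph networks (Loukas, 2020). Lemma D.1 adapts to a finite torus the proof that automorphisms of Cayley graphs of $\mathbb Z^d$ are affine (Ryabchenko, 2007; see also Morris et al., 2016).

**Generalization analysis.** Bounds for equivariant architectures include the PAC-Bayesian bounds of Behboodi et al. (2022), the VC bounds of Sepliarskaia et al. (2024), and the covering bounds of Anonymous (2027). We prove an inclusion between hypothesis classes, which compares them on each distribution and each sample.

## 3 Background

### 3.1 Parameterized group equivariant convolutional neural networks

An image is a map $x:\mathbb T\to[0,1]^{C_0}$, where $\mathbb T=(\mathbb Z/n\mathbb Z)^2$. Convolutions are circular, with stencil $S=\{-r,\dots,r\}^2$ and $K=2r+1\ge3$. Let $G=\mathbb Z/m\mathbb Z$, and let $R_g$ be the rotation by $\theta_g=2\pi g/m$. The grid subgroup
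$$H=\{g\in G:4\theta_g\in2\pi\mathbb Z\}$$
has order $\gcd(m,4)$.

A *basis* is a map $\Phi=(\phi_1,\dots,\phi_N):\mathbb R^2\to\mathbb R^N$. We assume that $\phi_1$ is radial and that $s_1=\sum_{u\in S}\phi_1(u)\ne0$. Put $E_g(u)=\Phi(R_{-g}u)$ for $u\in S$, and $E_g(u)=0$ for other $u\in\mathbb Z^2$. Let
$$\kappa=\max\Big\{1,\ \max_g\sum_u\|E_g(u)\|_2\Big\}.$$

For a subgroup $Q\le G$, a *$Q$-field* is a function on $\mathbb T\times Q$, so it occupies $|Q|$ channels. With $\sigma(t)=\max(t,0)$, a layer of a *$Q$-network* is
$$z'_i(p,g)=\sigma\Big(b_i+\sum_j\sum_{g'\in Q}\sum_{u\in S}\langle w_{ij}(g'-g),E_g(u)\rangle\,z_j(p+u,g')\Big).\tag{1}$$
We call the triple sum the *convolution sum*, and $g'-g$ the *relative orientation*. In the first layer, the sum is $\sum_{j,u}\langle w_{ij},E_g(u)\rangle x_j(p+u)$. We also allow $1\times1$ layers, which replace $\Phi$ by the indicator $\delta$ of the origin. After $L$ layers, the readout is
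$$F(x)(p)=b+\sum_jv_j\sum_{g\in Q}z_j^L(p,g)\in\mathbb R^d.$$

The $G$-networks are the PG-CNNs. The $H$-networks are $p4$-CNNs if $4\mid m$, and ordinary CNNs if $m$ is odd, with filters in the sampled span of $\Phi$. We write $P(F)$ for the number of parameters, including those equal to zero, and $\|F\|^2$ for the sum of their squares.

Anonymous (2027) states bounds for layers without biases. A constant input channel, carried forward by $\phi_1$, can replace our biases.

### 3.2 Examples of basis functions

**Circular harmonics.** A *harmonic basis* consists of the functions
$$\tau_j(|v|)\cos(k\arg v),\qquad \tau_j(|v|)\sin(k\arg v),\qquad \tau_j(t)=e^{-(t-j)^2/(2\varsigma^2)},$$
for finitely many pairs $(j,k)$ of nonnegative integers, at least one with $k=0$. It may also contain $\delta$. Functions with $k\ge1$ are set to zero at the origin, and $\varsigma^2$ is rational. Such a basis is *steerable*: $\Phi\circ R_g=T_g\Phi$ for orthogonal matrices $T_g$.

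**Fourier basis.** This consists of the $N=K^2$ nonzero functions
$$\Omega(v)\cos(2\pi\langle k,v\rangle/K),\qquad\Omega(v)\sin(2\pi\langle k,v\rangle/K),$$
with one $k\in S$ from each pair $\pm k$. The *unmasked* basis has $\Omega=1$. The *masked* basis has $\Omega(v)=\exp(-5\max\{|v|^2/r^2-1,0\})$ for $|v|<r+1$, and $\Omega(v)=0$ otherwise.

## 4 Main results

### 4.1 Simulation by practically adopted PG-CNNs

We first show that a group convolution has room for a dense layer over a subgroup. Let $I\subset G$ meet each coset of $Q$ at most once. We say that $Q$-fields $z_{j,\alpha}$, $\alpha\in I$, are *packed along $I$* into $G$-fields $Y_j$ if
$$Y_j(p,\alpha+h)=z_{j,\alpha}(p,h)\qquad(h\in Q),$$
and $Y_j$ vanishes at all other orientations.

**Lemma 4.1.** *Suppose $(\alpha,\beta,h)\mapsto\alpha-\beta+h$ is injective on $I\times I'\times Q$. Consider a $Q$-layer with coefficients $w$, inputs indexed by $(j,\alpha)$ with $\alpha\in I$, and outputs indexed by $(i,\beta)$ with $\beta\in I'$. Assume that the layer is $1\times1$, or $\Phi$ is steerable, or $I'=\{0\}$.*

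*Then there are $G$-layer coefficients $W$, supported on $I-I'+Q$ and with $\|W\|_2=\|w\|_2$, with the following property. On inputs packed along $I$, the convolution sum of output $i$ at $(p,\beta+h)$ equals that of output $(i,\beta)$ of the $Q$-layer at $(p,h)$.*

*Proof.* In each case there are orthogonal matrices with $E_{\beta+h}=T_{-\beta}E_h$ for $\beta\in I'$. Set
$$W_{ij}(\alpha-\beta+k)=T_{-\beta}\,w_{(i,\beta),(j,\alpha)}(k),\qquad k\in Q.$$
Injectivity makes this well defined and gives $\|W\|_2=\|w\|_2$. Substituting in (1) gives the claim. ∎

The other output orientations contain unwanted values. A bias cannot remove them selectively, since it is shared by all orientations. We need a field that marks the subgroup.

**Definition.** A *$Q$-compass* on a set $\mathcal X$ of images is a $G$-network without readout whose last layer, for every $x\in\mathcal X$, consists of the fields
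$$\varepsilon\mathbf 1_Q(g)\qquad\text{and}\qquad\rho_{jt}(p,g)=\kappa+\sum_{u\in S}\phi_t(R_{-g}u)\,x_j(p+u)\quad(j\le C_0,\ t\le N).$$
Here $\varepsilon>0$ is a constant. The fields $\rho_{jt}\in[0,2\kappa]$ pass on the filter responses of the image.

**Theorem 4.2.** *Fix a $Q$-compass on $\mathcal X$ and let $q=[G:Q]$. Let $F$ be a $Q$-network with $L$ layers, all using $\Phi$, with $c_1,\dots,c_L$ fields. Put $c_*=\sum_lc_l$. There is a $G$-network $F'$ with $F'=F$ on $\mathcal X$, of the following size.*

1. *If $\Phi$ is steerable and $q=ab$, then $F'$ has $L+O(1)$ layers and*
$$P(F')\le P(F)+O(c_*).$$
*Layer $l$ is simulated with $\lceil c_l/a\rceil+1$ fields for odd $l$, and $\lceil c_l/b\rceil+1$ fields for even $l$.*
2. *For any $\Phi$, it has $2L+O(1)$ layers and*
$$P(F')\le P(F)+|Q|\sum_lc_l^2+O(c_*).$$

*Suppose further that the parameters of layer $l$ have norm at most $B_l$, counting the readout as layer $L+1$. Put*
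$$\Lambda=\ln(2+1/\varepsilon)+\ln c_*+\sum_{l\le L+1}\ln(2+B_l).$$
*After adding $O(\Lambda)$ layers of bounded size, we may also require*
$$\|F'\|^2\le\|F\|^2+O(\Lambda)\ \text{ in case 1},\qquad\|F'\|^2\le\|F\|^2+c_*+O(\Lambda)\ \text{ in case 2}.\tag{2}$$
*The architecture of $F'$ depends on $F$ only through the $c_l$ and $B_l$. The implied constants depend only on $m,N,C_0,d,\kappa,s_1$ and on the size and norm of the compass.*

*Proof.* See Appendix A. ∎

**Remark 1.** At constant width $c$ and $L\ge2$, we have $P(F)=(L-1)N|Q|c^2+O(Lc)$. The two cases therefore cost factors $1+O(1/c)$ and $1+1/N+O(1/c)$. For example, take $m=9$ and $Q=\{0\}$. An ordinary CNN with $c$ channels then fits into a steerable PG-CNN with $\lceil c/3\rceil+1$ fields. This is essentially the width one would choose to match parameter counts in an experiment.

### 4.2 Harmonic and Fourier bases

The simplest compass applies a filter $\phi$ to a constant field. The response
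$$s(g)=\sum_{u\in S}\phi(R_{-g}u)\tag{3}$$
would not depend on $g$ if the sum were an integral over the plane. On the grid it does.

**Theorem 4.3.** *For every $m$, there is a three-layer $H$-compass on the set of all images for*

(a) *every harmonic basis containing a pair $(j,4)$;*

(b) *the unmasked Fourier basis for every odd $K\ge3$, and the masked Fourier basis for $K=3,5,7$.*

*Moreover,*

(c) *a harmonic basis containing $\delta$ and the pair $(1,1)$ has an $H$-compass on every compact set of images that contains no 2-periodic image.*

Here $x$ is 2-periodic if $x(p+e)=x(p-e)$ for all $p$ and both coordinate vectors $e$.

**Corollary 4.4.** *For the Fourier bases in (b), $G$-networks and $H$-networks compute exactly the same functions. For odd $m$, these are exactly the functions computed by ordinary ReLU CNNs.*

*Proof.* Both statements are proved in Appendix B. ∎

**Remark 2.** Anti-aliasing can make the variation $\varepsilon$ of (3) very small. By (2), this adds only $O(\ln(1/\varepsilon))$ to the weight decay penalty. One can also make (3) constant by discarding all angular frequencies above 3. Part (c) shows that the network can then read the grid direction from the image itself.

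### 4.3 Simulation with one filter per layer

In the "general" PG-CNNs of Anonymous (2027), each layer has a single field, so all its channels come from one rotated filter. There is then no room for a separate compass field. The simulation is still possible.

**Theorem 4.5.** *Let $C_0=d=1$, and let $\Phi$ be a harmonic basis containing $\delta$ and a pair $(j,4)$. Suppose $[G:H]\ge4(c+2)^2$. Then every $H$-network with $L$ layers and at most $c$ fields per layer is computed, on all images, by a $G$-network with $L+4$ layers and one field per layer.*

*Proof.* See Appendix C. ∎

**Remark 3.** When $[G:H]$ is close to $4(c+2)^2$, each layer has about $4N|H|c^2$ coefficients, against $N|H|c^2$ in the target. In this construction, a finer rotation group acts as extra width.

### 4.4 Arbitrary bases

We now ask whether some other basis could enforce more symmetry. Let
$$U=\{u\in\mathbb Z^2\setminus\{0\}:E_g(u)\ne0\text{ for some }g\},$$
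and call $\Phi$ *connected* if $U$ generates $\mathbb Z^2$. Define the group
$$\Gamma=\{(A,\gamma)\in GL_2(\mathbb Z)\times G:\ E_{g+\gamma}(Au)=E_g(u)\text{ for all }g,u\},$$
with projections $\Pi\le GL_2(\mathbb Z)$ and $\widehat H\le G$.

For a connected basis, $\Pi$ permutes the finite generating set $U$, so it is finite. Finite subgroups of $GL_2(\mathbb Z)$ have order at most 12, and their elements have order at most 6 (Newman, 1972). Thus $|\Pi|\le12$. Since $\widehat H$ is cyclic, the $\widehat H$-rotations of a filter also give at most six distinct sampled filters.

**Theorem 4.6.** *Let $\Phi$ be any connected basis containing $\delta$, and let $n$ be sufficiently large in terms of $K$. Let $\mathcal X$ be a compact set of images, each with pairwise distinct pixel values.*

1. *Every $G$-network is equivariant, on all images, under translations and under $\Pi$.*
2. *Every continuous map from images to $(\mathbb R^d)^{\mathbb T}$ with these equivariances is a uniform limit on $\mathcal X$ of $G$-networks.*
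3. *There is an $\widehat H$-compass on $\mathcal X$. Hence Theorem 4.2 applies with $Q=\widehat H$.*

*Proof.* See Appendix D. ∎

**Remark 4.** For any image distribution with a density, $\mathcal X$ can be chosen to have probability arbitrarily close to 1. The basis need not be smooth or steerable. The compasses in Theorems 4.3(c) and 4.6 come from compactness, and we do not bound their size. That size depends on $\mathcal X$, but not on the network being simulated.

## 5 Consequences for generalization

In the setting of Theorem 4.2, let $\mathcal F_Q$ be the class of $Q$-networks with widths $c_l$ and norm bounds $B_l$. Let $\mathcal F_G$ be the class of $G$-networks with the simulating architecture and the norm budget (2), with $\|F\|^2$ replaced by $\sum_lB_l^2$. On $\mathcal X$ we have $\mathcal F_Q\subseteq\mathcal F_G$, which gives the following.

**Corollary 5.1.** *For every distribution of labeled images from $\mathcal X$, every sample from it, and every bounded loss, the population risk $\mathcal R$ and the empirical risk $\widehat{\mathcal R}$ satisfy*
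$$\sup_{F\in\mathcal F_G}\big(\mathcal R(F)-\widehat{\mathcal R}(F)\big)\ \ge\ \sup_{F\in\mathcal F_Q}\big(\mathcal R(F)-\widehat{\mathcal R}(F)\big).$$

This includes distributions obtained by rotating objects uniformly and labeling them invariantly. Take $Q=H$. Any uniform bound for the PG-CNN class, even a data-dependent one, is then also a bound for an $H$-network class with nearly the same parameter count. An advantage at matched size cannot be explained by a smaller uniform generalization gap.

## 6 Conclusion

For the bases studied here, sharing weights across rotations that do not preserve the grid excludes no function and adds little to the cost of representing one. For arbitrary connected bases containing the $1\times1$ filter, the only constraint on generic images is crystallographic. These results concern hypothesis classes, and we do not claim that training finds our constructions. They suggest that the observed benefit of fine rotation groups lies in the functions these networks represent more cheaply, or in the solutions that training selects.

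## A Proof of Theorem 4.2

The constants $M\ge Z\ge1$ are chosen below. All fields are nonnegative, so a $1\times1$ layer can copy them.

**Step 1: Rewrite the target.** Let $z^0$ consist of the fields $\rho_{jt}$ restricted to $Q$. The first layer of $F$ is a $1\times1$ layer on $z^0$. It has the same coefficients, placed at relative orientation 0, and biases $b_i-\kappa\sum_{j,t}w_{ijt}$. Append a $1\times1$ layer with $d$ fields,
$$z_i^{L+1}=Z+\sum_j(v_j)_i\,z_j^L,$$
where $Z$ is large enough to make them nonnegative. Then
$$F(x)(p)_i=b_i+\sum_{h\in Q}z_i^{L+1}(p,h)-|Q|Z.\tag{4}$$
In case 2, also insert an identity $1\times1$ layer after each of the layers $1,\dots,L-1$.

We now assign a packing set to each layer, using $\{0\}$ for $z^0$ and $z^{L+1}$.

- In case 1, use $\{0,1,\dots,a-1\}$ for odd $l\le L$ and $\{0,a,\dots,(b-1)a\}$ for even $l$ with $2\le l\le L$.
- In case 2, use $\{0\}$ for the original layers and $\{0,\dots,q-1\}$ for the identity layers.

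Add zero fields so that each width is divisible by the size of its packing set. For consecutive sets, the differences are distinct modulo $q$. Since $Q=qG$, Lemma 4.1 applies to every layer.

**Step 2: Initialize.** After the compass, use one $1\times1$ layer to copy $\rho$ and rescale $\varepsilon\mathbf 1_Q$ to $\chi=M\mathbf 1_Q$. The next layer copies $\chi$ and computes
$$\sigma(\rho_{jt}+2\kappa\chi/M-2\kappa)=\rho_{jt}\mathbf 1_Q.$$
This is $z^0$ packed along $\{0\}$.

**Step 3: Simulate a layer.** Suppose the inputs are packed along $I$ and the outputs are to be packed along $I'$. Use the coefficients of Lemma 4.1 and zero biases. Copy $\chi$ with the filter $\phi_1/s_1$ at relative orientation 0. This works because $\chi$ is constant in $p$ and $\phi_1$ is radial.

Choose $Z$ to bound in absolute value the biases of the rewritten target and the packed convolution sums, over all layers, orientations and images. The appended bias equals $Z$, and none of the other quantities depends on $Z$. For output field $i$, define the $Q$-periodic function
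$$t_i(g)=\begin{cases}b_{i,\beta},&g\in\beta+Q,\ \beta\in I',\\-Z,&g\notin I'+Q.\end{cases}$$
Connect $\chi$ to this field, at relative orientation $k$, by the *gate filter*
$$\frac{t_i(-k)}{M|Q|}\cdot\frac{\phi_1}{s_1}.$$
In a $1\times1$ layer, use $\delta$ in place of $\phi_1/s_1$ throughout. The gate contributes
$$\frac1{|Q|}\sum_{g'\in Q}t_i(g-g')=t_i(g)$$
at orientation $g$. It supplies the correct bias on $I'+Q$ and makes the ReLU vanish elsewhere. The outputs are therefore packed along $I'$.

By induction, the last layer holds $\chi$ and the packed fields $z^{L+1}$. For output $i$, take a readout with weight 1 on field $i$, weight $-Z/M$ on $\chi$, and bias $b_i$. By (4), it returns $F$.

**Step 4: Count parameters.** In case 1, a layer with $2\le l\le L$ has at most
$$Nm\,(c_l/a+2)(c_{l-1}/b+2)=N|Q|c_lc_{l-1}+O(c_l+c_{l-1})$$
coefficients, possibly with $a$ and $b$ exchanged. In case 2 the same count holds with $a=1$ and $b=q$, and each identity layer adds $|Q|c_l^2+O(c_l)$. All other parameters number $O(c_*)$.

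**Step 5: Bound the norm.** Suppose that at each pixel the input of a layer has Euclidean norm at most $\zeta$, taken over fields and orientations. By Cauchy–Schwarz, the vector of convolution sums at any $(p,g)$ has norm at most $\kappa\|w\|_2\zeta$. The output of layer $l$ of $F$ thus has norm at most $\sqrt m\,(\kappa\zeta+1)B_l$ at each pixel.

Packing changes neither $\zeta$ nor $\|w\|_2$. An identity layer preserves $\zeta$ and has $\|w\|_2^2=c_l$. Induction over the layers shows that we can take $\ln Z=O(\Lambda)$.

There are $O(c_*)$ gate coefficients, each of size $O(Z/M)$. We can therefore choose $M=2^k\varepsilon\ge Z$, with $k=O(\Lambda)$, so that their squares sum to at most 1. Replace the rescaling in Step 2 by $k$ doubling layers, each of bounded size and norm. Copying $\chi$ costs $O(L)=O(\Lambda)$ in total. The packed coefficients and the readout bias contribute at most $\|F\|^2$, plus $c_*$ for the identity layers in case 2. The remaining parameters contribute $O(1)$. This proves (2). ∎

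## B Compasses for harmonic and Fourier bases

We use the Lindemann–Weierstrass theorem: exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4).

### B.1 Proof of Theorem 4.3(a) and (b)

The function $s$ in (3) is constant on $H$, because $H$ preserves $S$. Suppose that some basis function has $s(g)\ne s(0)$ for all $g\notin H$. Put $\varepsilon=\min_{g\notin H}|s(g)-s(0)|$, or $\varepsilon=1$ if $G=H$. A compass then has three layers.

1. A $1\times1$ layer outputs the $x_j$ and the constant 1.
2. A layer using $\Phi$ outputs the $\rho_{jt}$ and $\sigma(\pm(s(g)-s(0)))$.
3. A $1\times1$ layer copies $\rho$ and outputs $\sigma(\varepsilon-|s(g)-s(0)|)=\varepsilon\mathbf 1_H(g)$.

It remains to find such a basis function.

**Harmonic basis.** Take $\phi(v)=\tau_j(|v|)\cos(4\arg v)$. Reflection symmetry of $S$ gives
$$s(g)=s(0)\cos4\theta_g,\qquad s(0)=\sum_{u\in S\setminus\{0\}}\tau_j(|u|)\cos(4\arg u).\tag{5}$$
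The exponents in this sum are algebraic and the cosines are rational. The exponent at radius $\sqrt2$ could recur only at radius $2j-\sqrt2$. That number is negative or has irrational square, so it is not the length of a lattice vector. The total coefficient of this exponential is therefore $-4$, and Lindemann–Weierstrass gives $s(0)\ne0$. Hence $s(g)=s(0)$ only on $H$.

**Unmasked Fourier basis.** Take $\phi(v)=\cos(2\pi v_1/K)$. Then
$$s(g)=D(\cos\theta_g)D(\sin\theta_g),\qquad D(t)=\sum_{j=-r}^re^{2\pi ijt/K}=\frac{\sin\pi t}{\sin(\pi t/K)}.$$
Since $D(\pm1)=0$ and $D>0$ on $(-1,1)$, the function $s$ vanishes exactly on $H$.

**Masked Fourier basis.** Take $\phi(v)=\Omega(v)\cos(2\pi v_1/K)$. The Jacobi–Anger expansion and the symmetries of $S$ give
$$s(g)=a_0+2\sum_{j\ge1}a_j\cos4j\theta_g,\qquad a_j=\sum_{u\in S}\Omega(u)J_{4j}(2\pi|u|/K)\cos(4j\arg u).$$
Because $1-\cos jt\le j^2(1-\cos t)$,
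$$s(0)-s(g)\ge2(1-\cos4\theta_g)\Big(a_1-\sum_{j\ge2}j^2|a_j|\Big).\tag{6}$$
The table lists the contribution of each circle to $a_1$, correct to within $0.001$. The values follow from the power series of $J_4$.

| squared radius | 1 | 2 | 4 | 5 | 8 | 9 | 10 | 13 |
|---|---|---|---|---|---|---|---|---|
| $K=3$ | .160 | −.003 | | | | | | |
| $K=5$ | .024 | −.089 | .300 | −.069 | −.006 | | | |
| $K=7$ | .006 | −.025 | .092 | −.077 | −.311 | .377 | .143 | −.101 |

In each case $a_1>0.09$. Put $y_u=(\pi|u|/K)^2$. For $u\in S$ with $\Omega(u)>0$ we have $y_u<3.2$, and $\sum_{u\in S}\Omega(u)y_u^4$ is less than $7$, $65$ and $200$, respectively. The bound $|J_\nu(z)|\le(z/2)^\nu/\nu!$ gives
$$\sum_{j\ge2}j^2|a_j|\le\frac{4.1}{8!}\sum_{u\in S}\Omega(u)y_u^4<0.021.$$
The right side of (6) is thus positive for $g\notin H$. ∎

### B.2 Proof of Corollary 4.4

By discrete Fourier inversion, the restrictions of the basis functions to $S$ span all filters supported on $S_\Omega=\{u\in S:\Omega(u)>0\}$. In an $H$-network, only values on $S$ matter. Its $1\times1$ layers can therefore be written using $\Phi$, and Theorems 4.2 and 4.3 give a $G$-network for the same function.

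Conversely, split each $G$-field into the $H$-fields $z(p,\alpha+h)$, with $\alpha$ ranging over coset representatives. Equation (1) becomes an $H$-layer whose filters have the form $\psi\circ R_{-\alpha}$. On $S$ these are supported in $S_\Omega$, so they lie in the sampled span.

Finally, $S_\Omega$ contains the $3\times3$ square. An ordinary CNN with larger filters can be written with $3\times3$ filters by first producing shifted copies of its nonnegative channels. ∎

### B.3 A separation lemma

Assume that $\Phi$ contains $\delta$, and let $\mathcal X$ be compact. Put $\Xi=\mathcal X\times\mathbb T\times G$. Let $\mathcal A$ be the set of functions of $(x,p,g)\in\Xi$ that are affine combinations of the last-layer fields of some $G$-network.

Networks can be padded with identity layers and run in parallel. Hence $\mathcal A$ is a vector space of continuous functions, containing the constants and the $x_j(p)$, and closed under maximum and minimum. Write $\xi\sim\xi'$ if $f(\xi)=f(\xi')$ for all $f\in\mathcal A$.

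**Lemma B.1.**

1. *If $\Xi_0,\Xi_1\subset\Xi$ are compact and no point of one is equivalent to a point of the other, then some $f\in\mathcal A$ equals 0 on $\Xi_0$ and 1 on $\Xi_1$.*
2. *If $(x,p,g)\sim(x',p',g')$, then for every union $\mathcal C$ of equivalence classes and every $a\in G$,*
$$\sum_{u\in S:\,(x,p+u,g)\in\mathcal C}E_{g+a}(u)=\sum_{u\in S:\,(x',p'+u,g')\in\mathcal C}E_{g'+a}(u).\tag{7}$$
3. *If $(x,p,g)\sim(x',p',g')$ always implies $g'-g\in Q$, then there is a $Q$-compass on $\mathcal X$.*

*Proof.* (1) For each $\xi_0\in\Xi_0$ and $\xi_1\in\Xi_1$, some member of $\mathcal A$ takes the values $-1$ and $2$ there. Fix $\xi_1$. By compactness, a finite minimum of these functions is negative on $\Xi_0$ and exceeds 1 near $\xi_1$. A finite maximum of such minima is negative on $\Xi_0$ and exceeds 1 on $\Xi_1$. Clip it to $[0,1]$.

(2) Let $f\in\mathcal A$. One further layer, reading at relative orientation $-a$, computes the positive and negative parts of
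$$\sum_u\phi_t(R_{-g}u)f(x,p+u,g-a).$$
A $1\times1$ layer then shifts the orientation by $a$. Each coordinate of $\sum_uE_{g+a}(u)f(x,p+u,g)$ thus belongs to $\mathcal A$. By part 1, we can choose $f$ to agree with $\mathbf 1_{\mathcal C}$ on the finitely many triples in (7).

(3) Part 1 gives $\mathbf 1_Q(g)\in\mathcal A$. Carry $x$ alongside its computation. One last layer outputs $\mathbf 1_Q$ and the $\rho_{jt}$. ∎

### B.4 Proof of Theorem 4.3(c)

Suppose $(x,p,g)\sim(x',p',g')$. Apply (7) to the class of $(x,p+u,g)$, using the coordinate of a positive radial function $\tau_j$. This gives $u'\in S$ with $(x,p+u,g)\sim(x',p'+u',g')$. By iterating, we may move $p$ to any pixel without changing $g$ or $g'$. Since $x$ is not 2-periodic, we may assume $x(p+e)\ne x(p-e)$ for a coordinate vector $e$.

Identify $\mathbb Z^2$ with $\mathbb Z[i]$. Let $T$ and $T'$ be the sets of $u\in S\setminus\{0\}$ at which $x(p+u)$ and $x'(p'+u)$, respectively, equal $x(p+e)$. The triples with a given pixel value form a union of classes. So (7), applied to the pair $(1,1)$, gives
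$$e^{-i\theta_g}\sum_{u\in T}\tau_1(|u|)\frac u{|u|}=e^{-i\theta_{g'}}\sum_{u\in T'}\tau_1(|u|)\frac u{|u|}.$$
Each $\tau_1(|u|)$ is the exponential of an algebraic number, and this number is zero only when $|u|=1$. All other factors are algebraic. Lindemann–Weierstrass therefore yields
$$e^{-i\theta_g}\nu=e^{-i\theta_{g'}}\nu',$$
where $\nu,\nu'\in\mathbb Z[i]$ are the sums of the unit vectors in $T$ and $T'$.

Since $e\in T$ and $-e\notin T$, we have $\nu\ne0$. Thus $e^{i(\theta_{g'}-\theta_g)}$ is a root of unity in $\mathbb Q(i)$, hence a power of $i$. So $g'-g\in H$, and Lemma B.1(3) applies. ∎

## C Proof of Theorem 4.5

Put $q=[G:H]$, $\omega=2\pi/q$ and $a=c+2$. The character $g\mapsto e^{4i\theta_g}$ has kernel $H$, so some $\gamma\in G$ has $e^{4i\theta_\gamma}=e^{i\omega}$. Call the coset $k\gamma+H$ *position $k$*, for $k$ modulo $q$. We pack along the sets of positions
$$I_0=\{0,1,2\},\qquad I_1=\{0,\dots,a-1\},\qquad I_2=2aI_1.$$

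**Step 1: A property of these sets.** Let $(I,I')$ be $(I_0,I_2)$, $(I_1,I_2)$ or $(I_2,I_1)$. The differences in $I-I'$ are distinct modulo $q$. We claim that if both endpoints $\iota$ of $I$ satisfy $\iota-k\in I-I'$ modulo $q$, then $k\in I'$.

Choose integers $t,t'\in I-I'$ with $t\equiv-k$ and $t'\equiv\max I-k$. Since $|t'-t-\max I|<4a^2\le q$, we have $t'=t+\max I$.

- For the first two pairs, $I-I'$ consists of the blocks $I-2aj$, at distance at least $a+1$ from one another. So $t$ is the left end of a block, and $k\in I_2$.
- For the third pair, $I-I'\subset[-(a-1),\max I]$. So $-(a-1)\le t\le0$, and $k\in I_1$.

**Step 2: Simulate a layer.** Suppose a bounded nonnegative field is packed along $I$, and its values at both endpoints are bounded below by a positive constant. Use Lemma 4.1 at the relative positions $I-I'$, and use the filter $-Z\delta$ at every other relative orientation.

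Outputs at positions in $I'$ are unaffected by the added filters. By Step 1, at any other position at least one endpoint value is multiplied by $-Z$. For large $Z$, the output there is zero. We can thus simulate any $H$-layer with $|I|$ inputs, $|I'|$ outputs and equal biases.

**Step 3: Initialize.** The first layer outputs $1+\eta x(p)$. Take $\phi$ and $s(0)\ne0$ from (5). The second layer uses the filter $\delta+\phi(R_\gamma\,\cdot)/s(0)$ at relative orientation 0, with bias $-1-\cos(3\omega/2)$. At position $k$, its pre-activation is
$$y_k=\cos((k-1)\omega)-\cos\tfrac{3\omega}2+\eta\big[x(p)+X_c(p)\cos((k-1)\omega)+X_s(p)\sin((k-1)\omega)\big].$$
Here $X_c$ and $X_s$ are the responses of $x$ to the two functions of the pair $(j,4)$, divided by $s(0)$.

For small $\eta>0$, this is uniformly positive on $I_0$ and negative elsewhere. Moreover,
$$y_0+y_2-2y_1\cos\omega=2(1-\cos\omega)\big(\eta x(p)-\cos\tfrac{3\omega}2\big).\tag{8}$$
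The third layer applies Step 2 to $(I_0,I_2)$ with bias 1. Its two endpoint outputs equal 1. Its other outputs equal 1 plus a small nonzero multiple of (8), which is an invertible affine function of $x(p)$.

**Step 4: Run the target.** Alternate between $I_2$ and $I_1$, using zero biases. Keep the constant 1 at the endpoints and the target's fields at the $c$ interior positions. The target's biases become $\delta$-weights on an endpoint. The affine change of $x$ is absorbed into the target's first layer, since filter sums over $S$ do not depend on $h\in H$.

After these $L$ layers, one more layer puts $Z'+\sum_jv_jz_j^L$ at one interior position and zero at the other interior positions, with $Z'$ large enough to make it nonnegative. Its sum over $G$ differs from $F$ by a constant, which the readout bias removes. ∎

## D Proof of Theorem 4.6

**Lemma D.1.** *Let $U\subset S\setminus\{0\}$ generate $\mathbb Z^2$, and let $n$ be sufficiently large in terms of $K$. Let $\pi$ be a permutation of $\mathbb T$ such that $\pi(p+u)-\pi(p)$ is represented by some $d_u(p)\in U$, for all $p$ and all $u\in U$. Then there is $A\in GL_2(\mathbb Z)$ with $AU=U$, $d_u(p)=Au$ and $\pi(p+v)=\pi(p)+Av$.*

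*Proof.* Take $n>4r$, so that sums of two elements of $S$ agree modulo $n$ only if they are equal. The map $\pi$ is an automorphism of the finite directed graph whose steps are $U$.

Suppose $\pi$ is an automorphism for a nonempty step set $V\subseteq U$. Let $V_1$ consist of those $u\in V$ for which $u+u$ is the only expression of $2u$ as a sum of two elements of $V$. It contains a longest vector of $V$.

For $u\in V_1$, the walk $p,\ p+u,\ p+2u$ is the only two-step walk between its ends, so its image has the same property. The two steps of the image are equal, since otherwise they could be exchanged, and they lie in $V_1$. Thus $d_u(p+u)=d_u(p)$. Also, $\pi$ permutes the $V_1$-edges, so it is an automorphism for $V\setminus V_1$. Induction gives
$$\pi(p+ku)=\pi(p)+k\,d_u(p)\qquad(u\in U,\ k\ge0).$$

For $u,u'\in U$, put $w=d_u(p+u')-d_u(p)$. Then $\|w\|_\infty\le2r$, and
$$d_{u'}(p)+kw\equiv d_{u'}(p+ku)\pmod n\qquad(k\ge0).$$
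If $w\ne0$, the first term on the left that lies outside $S$ has sup-norm at most $3r$. It cannot be congruent to a point of $S$, because $n>4r$. Hence $w=0$, and each $d_u$ is constant.

Write $e_i=\sum_uk_{iu}u$ with integers depending only on $U$, and define $Ae_i=\sum_uk_{iu}d_u$. Then $\pi(p+v)=\pi(p)+Av$, so $Au\equiv d_u\pmod n$. Both sides are bounded in terms of $K$, so they are equal for large $n$. As $\pi$ is injective, $A$ permutes $U$. It therefore maps $\mathbb Z^2$ onto itself. ∎

**Lemma D.2.** *In the setting of Theorem 4.6, suppose $(x,p,g)\sim(x',p',g')$. Then there is $A$ with $(A,g'-g)\in\Gamma$ and $x'(p'+Av)=x(p+v)$ for all $v$.*

*Proof.* Relate pixels $y$ and $y'$ if $(x,y,g)\sim(x',y',g')$. Related pixels have equal values. Since the values within each image are distinct, the relation is a partial bijection.

Let $y,y'$ be related and let $u\in U$. Apply (7) at $y,y'$ to the class of $(x,y+u,g)$. The left side is $E_{g+a}(u)$, which is nonzero for some $a$. The right side has at most one term. So there is $u'\in S$ such that $y+u$ and $y'+u'$ are related and
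$$E_{g'+a}(u')=E_{g+a}(u)\qquad\text{for all }a\in G.\tag{9}$$
Injectivity of the relation gives $u'\ne0$, so $u'\in U$.

Steps in $U$ reach every element of the finite group $\mathbb T$. The relation is therefore a permutation $\pi$ satisfying the hypothesis of Lemma D.1. That lemma gives $A$ with $u'=Au$ and $x'(p'+Av)=x(p+v)$.

The identity $E_{g'+a}(Au)=E_{g+a}(u)$ holds on $U$ by (9). At $u=0$ both sides equal $\Phi(0)$. At every other $u$ both sides vanish, since $AU=U$. Hence $(A,g'-g)\in\Gamma$. ∎

**Proof of Theorem 4.6.**

(1) Translation equivariance is immediate. Let $(A,\gamma)\in\Gamma$ act on images by $x(p)\mapsto x(A^{-1}p)$, and on fields by $z(p,g)\mapsto z(A^{-1}p,g-\gamma)$. Substituting $u\mapsto Au$ and $g'\mapsto g'+\gamma$ in (1) shows that every layer commutes with this action. The same holds for the first layer and for $1\times1$ layers. The readout sums over $g$, which removes the shift by $\gamma$.

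(2) Let $F$ be continuous and equivariant under translations and $\Pi$. By Lemma D.2, the function
$$f(x,p,g)=F(x)(p)_i/m$$
is constant on equivalence classes. Since $\mathcal A$ is a vector space containing the constants, some member of $\mathcal A$ agrees with $f$ at any two given points.

The lattice form of the Stone–Weierstrass theorem states that a family of continuous functions on a compact space, closed under maximum and minimum, approximates uniformly every continuous function that it can match at each pair of points. So $f$ is a uniform limit of members of $\mathcal A$. Running the $d$ approximants in parallel and summing over $g$ gives the claim.

(3) By Lemma D.2, equivalence implies $g'-g\in\widehat H$. Apply Lemma B.1(3). ∎
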